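# Breakdown of the all-or-none law for spontaneous spikes in a Morris–Lecar neuron with slow recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the height of a spontaneous action potential in the stochastic Morris–Lecar model of Newby, Bressloff and Keener, in which the sodium switching rate is proportional to the number $M$ of potassium channels. We assume an N-shaped voltage nullcline, a single fixed point on its left branch, and a generic uniqueness condition. The recovery rate $\delta$ tends to zero, with $M\ge\delta^{-2}$. We prove that spontaneous spikes shrink as $\delta\log M$ grows. For each target height there is an explicit constant $J$ with the following property. If $\lim\delta\log M<J$, a spike detected at a lower level reaches the target with probability tending to one. If $\lim\delta\log M>J$, it does so with probability $\exp(-Me^{-(J+o(1))/\delta})$. A firing time independent of the detection level therefore exists up to $M=e^{(J+o(1))/\delta}$ and no further.

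---

Neurons are usually said to fire in an all-or-none manner. This is why a firing rate can be quoted without saying how large a voltage excursion must be in order to count. The convention is also applied to spontaneous action potentials (SAPs), which are triggered by the random gating of ion channels [1]. It allows their rate to be treated as a rate of escape across a threshold.

A simple setting in which to test the convention is the Morris–Lecar (ML) model. In dimensionless form, the voltage $v$ and the open fraction $w$ of K$^+$ channels obey
$$
\dot v=f(v,w)\equiv x_\infty(v)f_{\rm Na}(v)+g(v,w),\qquad \dot w=\delta G(v,w).\tag{1}
$$
Here
$$
f_i(v)=g_i(v_i-v),\qquad g=wf_{\rm K}+f_{\rm l}+I_{\rm app},\qquad G=(1-w)\alpha(v)-w\beta(v),
$$
and $x_\infty=a/(1+a)$. The rates $a,\alpha,\beta$ are smooth positive functions of $v$. We take $v_{\rm K}<v_{\rm l}+I_{\rm app}/g_{\rm l}<v_{\rm Na}$, so that $v$ stays in $[v_{\rm K},v_{\rm Na}]$. Writing the voltage nullcline as $w=\Gamma(v)$, we assume the usual excitable geometry.

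**(A1)** $\Gamma$ has exactly two critical points, a minimum $(v_-,w_-)$ and a maximum $(v_+,w_+)$, with $v_-<v_+$ and $0<w_-<w_+<1$. System (1) has one fixed point $(v_0,w_0)$, and $v_0<v_-$, $w_0<w_+$.

Denote the left, middle and right branches of the nullcline by $v_L(w)$, $v_T(w)$ and $v_R(w)$.

Such a system has only a quasi-threshold [2], formed by canard orbits that follow the middle branch [3]. Freezing $w$ restores a true threshold and leads to a Kramers-type rate [4]. Newby, Bressloff and Keener [5] showed by a WKB analysis that $w$ is not frozen during initiation. They proposed a level curve of the quasipotential, the metastable separatrix, as the threshold for the full system. They also observed numerically that larger SAPs are less likely, but that the quasipotential varies by only about one percent over the typical ones. The theory was developed further in [6]. For white noise, escape across the quasi-threshold has been studied by optimal paths and rare-event simulation [7–9]. Rigorous results cover spike statistics near a singular Hopf point [10] and the departure of unconditioned paths from canards [11]. To our knowledge, none of this work determines the height of a rare spontaneous spike, or the range of noise strengths in which that height can be ignored.

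In this letter we prove, for slow recovery, that (i) the height of a SAP obeys a deterministic law in the variable $\delta\log M$, and (ii) the threshold picture of [5] has a sharp limit. Above an explicit channel number, no exit problem can give the firing time at two different detection levels.

The stochastic model is that of [5]. With $n$ of $N$ Na$^+$ channels and $m=Mw$ of $M$ K$^+$ channels open,
$$
\dot v=\frac nN f_{\rm Na}(v)+g(v,w).\tag{2}
$$
Each Na$^+$ channel opens at rate $a(v)/\epsilon$ and closes at rate $1/\epsilon$. Each K$^+$ channel opens at rate $\delta\alpha(v)$ and closes at rate $\delta\beta(v)$. As in [5], $1/M=\lambda\epsilon$, with $\lambda>0$ and $N\ge1$ fixed. The process starts from $v=v_0$, $m=\lfloor Mw_0\rfloor$ and any $n$.

We use the Hamiltonian in its Perron eigenvalue form [6],
$$
H=H_{\rm Na}(v,w,p)+\delta h(v,w,q),\qquad H_{\rm Na}=gp+N\chi(v,pf_{\rm Na}/N),
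$$
where
$$
\chi(v,\sigma)=\tfrac12\Big[\sigma-1-a+\sqrt{(\sigma-1+a)^2+4a}\Big],
$$
$$
h=\lambda^{-1}\big[(1-w)\alpha(e^{\lambda q}-1)+w\beta(e^{-\lambda q}-1)\big].
$$
For $v<v_{\rm Na}$, the function $H_{\rm Na}$ is strictly convex in $p$, and $H_{\rm Na}=fp+D(v)p^2+O(p^3)$ with $D>0$. Where $g<0<g+f_{\rm Na}$, its zeros are $p=0$ and
$$
P(v,w)=N\Big(\frac ag+\frac1{g+f_{\rm Na}}\Big)=\frac{N(1+a)f}{g\,(g+f_{\rm Na})}.
$$
Define
$$
U(v,w)=\int_{v_L(w)}^vP(v',w)\,dv',\qquad
S(w)=\frac1\lambda\int_{w_0}^w\log\frac{w'\beta(v_L(w'))}{(1-w')\alpha(v_L(w'))}\,dw'.
$$
The zeros of $h(v_L(w),w,\cdot)$ are $0$ and $S'(w)$. The sum
$$
F(w)=S(w)+U(v_T(w),w)
$$
is the cost of closing K$^+$ channels down to $w$ and then climbing to the middle branch. Trade-offs of this kind are familiar from rate theory with a slow coordinate [12].

We have $P_w>0$ and $F'=S'+\int_{v_L}^{v_T}P_w\,dv$. Hence $F'(w_-)<0<F'(w_0)$, and the minimum $B$ of $F$ on $[w_-,w_0]$ is attained only in the interior.

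**(A2)** The minimizer $w_*$ is unique.

This holds for all but countably many $\lambda$. Indeed, $B$ is concave in $1/\lambda$. Wherever it is differentiable, all minimizers have the same value of $S$, and $S$ is injective on $[w_-,w_0]$.

Let $\mu(w)=f_v(v_T(w),w)>0$ be the repulsion rate of the middle branch, and set
$$
\Lambda(w)=\int_{w_*}^w\frac{\mu(w')\,dw'}{G(v_T(w'),w')},\qquad J(\theta)=\Lambda(\Gamma(\theta)).\tag{3}
$$
By (A1), $G>0$ on the middle and right branches. Thus $J$ is continuous and strictly decreasing on $(v_+,v_R(w_*)]$, and it vanishes at $v_R(w_*)$.

Fix a detection level $\theta$ in the interior of this interval. The first SAP begins when $v$ first reaches $\theta$. Its *height* $V$ is the maximum of $v$ from then until $v$ next falls to $v_-$. Both times are almost surely finite, since any channel configuration can be reached and held with positive probability.

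**Theorem.** *Assume (A1) and (A2), and fix $v_+<\theta<\theta'<v_R(w_*)$. Let $\delta\to0$ with $M\ge\delta^{-2}$ and $\delta\log M\to s\in[0,\infty]$.*

*(i) If $s<J(\theta')$, then $\Pr[V\ge\theta']\to1$.*

*(ii) If $s>J(\theta')$, then*
$$
\Pr[V\ge\theta']=\exp\Big(-M\,e^{-(J(\theta')+o(1))/\delta}\Big)\to0.\tag{4}
$$

The theorem has three consequences. First, varying $\theta'$ shows that, in probability,
$$
V\to\begin{cases}J^{-1}(s),&0<s<J(\theta),\\ \theta,& s\ge J(\theta).\end{cases}\tag{5}
$$
Weaker noise makes SAPs smaller, until their height is set by the detector alone.

Second, a single exit time can describe firing at both $\theta$ and $\theta'$ only if the two first passages belong to the same spike. This has limiting probability one for $s<J(\theta')$ and zero for $s>J(\theta')$. The obstruction belongs to the process, so no other choice of separatrix removes it.

Third, the case $s=\infty$ includes the order of limits used in WKB theory. A diagonal argument shows that for every $\eta>0$, every sufficiently small fixed $\delta$, and all sufficiently large $M$,
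$$
e^{-(J(\theta')+\eta)/\delta}\le-\frac1M\log\Pr[V\ge\theta']\le e^{-(J(\theta')-\eta)/\delta}.\tag{6}
$$
The upper bound is a rigorous counterpart of the plateau seen in [5]. The lower bound shows that the plateau is not flat.

The mechanism is as follows. A successful fluctuation approaches the middle branch near $w_*$. Its distance from a canard contracts at rate $\mu$ down to the noise scale $M^{-1/2}$, and then expands at the same rate on the other side. The two stages together use $\int\mu\,dt\approx\log M$. Meanwhile K$^+$ channels open, so the spike is released late and lands lower on the right branch. A larger spike must cross the canard early, from a distance of about $e^{-J(\theta')/2\delta}$. The Gaussian cost of that crossing gives (4).

The logarithmic duration of a reactive path is known for one-dimensional diffusions [13,14], and related delays occur for slowly modulated barriers [15]. We borrow this idea. The proof, given below, carries it to the channel process with errors that are small relative to the exponentially small probability of firing.

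In summary, under (A1) and (A2) with slow recovery, spontaneous firing is all-or-none between two voltage levels only below the channel number $e^{(J(\theta')+o(1))/\delta}$. We have not estimated the $o(1)$, so the theorem makes no numerical prediction for the $M=40$ simulations of [5]. It would be interesting to find the distribution of $V$ in the critical window $s=J(\theta')$.

## Supplementary: exponential martingales and typical paths

Throughout, $\delta\to0$ and $\epsilon=O(\delta^2)$. The constants $c,C>0$ may depend on fixed tolerances, but not on $\delta$, $\epsilon$ or the initial state. An event is *negligible* if its probability is at most $e^{-c/\epsilon}$. A union of $O(1/\delta)$ uniformly negligible events is negligible.

**Lemma 1.** *Let $\psi(t,v,w)$ have uniformly bounded first and second derivatives near a region, and stop the process when it leaves that region. There is a martingale of mean one of the form*
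$$
\exp\Big\{\frac1\epsilon\Big[\psi\big|_0^t-\int_0^t\big(\psi_t+H(v,w,\psi_v,\psi_w)\big)dt'\Big]+O(1+t)\Big\},
$$
*where the last term is bounded by $C(1+t)$ on every path.*

*Proof.* The matrix $\begin{pmatrix}-a&a\\1&\sigma-1\end{pmatrix}$ has eigenvalue $\chi$ with a positive eigenvector $(1,z)$. Put $\sigma=\psi_vf_{\rm Na}/N$ and $\phi=z^ne^{\psi/\epsilon}$. Then
$$
(N-n)a(z-1)+n(z^{-1}-1+\sigma)=N\chi .
$$
A K$^+$ jump multiplies $\phi$ by $e^{\pm\lambda\psi_w+O(\epsilon)}$. The generator $\mathcal L$ therefore satisfies
$$
(\partial_t+\mathcal L)\phi=\big[\epsilon^{-1}(\psi_t+H)+O(1)\big]\phi.\tag{S1}
$$
The required martingale is $(\phi(t)/\phi(0))\exp\big(-\int_0^t(\partial_t+\mathcal L)\phi/\phi\big)$. ∎

Apply Doob's inequality with $\psi=\pm\kappa v$ and $\psi=\pm\kappa w$, for small $\kappa$. In these cases $H=\pm\kappa f+O(\kappa^2)$ and $H=\delta(\pm\kappa G+O(\kappa^2))$. With Gronwall's inequality, this gives the following for fixed $T,\eta>0$, outside a negligible event.

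- **(a)** On $[0,T]$ the path stays within $\eta$ of the *frozen flow* $\dot v=f(v,w(0))$, $\dot w=0$.
- **(b)** On $[0,T/\delta]$ we have $|w(t)-w(0)-\delta\int_0^tG\,dt'|\le\eta$.

Set $v_R(w)=v_+$ for $w>w_+$.

**Lemma 2.** *Fix $\eta>0$ and a neighborhood $\mathcal O$ of $(v_0,w_0)$, and suppose $w(0)\ge w_-+\eta$. Outside a negligible event, the path enters $\mathcal O$ within time $C/\delta$, and until then*
$$
v\le\max\{v(0),v_R(w(0))\}+\eta .
$$
*Suppose also that $w(0)\le w_+-\eta$. If $v(0)\le v_T(w(0))-\eta$, then $v\le v_+$ until that time. If $v(0)\ge v_T(w(0))+\eta$, then $v$ attains at least $v_R(w(0))-\eta$ before falling to $v_-$.*

*Proof.* We use (b), and (a) on each of the first $C/\delta$ unit intervals, with tolerances as small as needed. Choose $w_1$ strictly between $w_-$ and $\min(w_-+\eta,w_0)$. Let $\mathcal T$ be a thin tube around the left branch in $w\ge w_1$.

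On $\{w\ge w_1\}\setminus\mathcal T$ we have $G>0$ wherever $f=0$. By compactness, $G\ge c-Cf^2$ there. The bounded function $\int_{v_{\rm K}}^vf\,dv'$ increases at rate $f^2$ along the frozen flow. Summing (a) over unit intervals gives $\int_0^tf^2\le C+\eta't$, with $\eta'$ arbitrarily small. By (b),
$$
w(t)\ge w(0)+c\delta t/2-\eta'
$$
until $\mathcal T$ is reached. It is therefore reached within time $C/\delta$. During this time $f\le-c$ whenever $v\ge v_R(w(0))+\eta/2$, so (a) gives the voltage bound.

The left branch attracts the frozen flow uniformly for $w\ge w_1$. By (a), a path that enters $\mathcal T$ stays near that branch while $w\ge w_1$, and after a bounded time it is as close as we please. By (b), $w$ then tracks $\dot w=\delta G(v_L(w),w)$, whose solutions tend monotonically to $w_0$. The path thus stays above $w_1$ and enters $\mathcal O$ within time $C/\delta$.

The last two assertions follow from (a). In those cases the frozen flow moves monotonically to a neighborhood of $v_L$ or $v_R$ in bounded time. ∎

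## Supplementary: the bottleneck

This section locates the start of a SAP by an exit argument of Freidlin–Wentzell type [16], made uniform in $\delta$. Modify $S$ on $(w_+,1]$ so that it is smooth up to $w=1$, with $S'$ positive and no larger than before. Let $\Psi=S+U$ on
$$
\{\,w_-<w\le1,\quad g<0<g+f_{\rm Na},\quad v\le\hat v(w)\,\},\qquad \hat v(w)=v_T(\min(w,w_0)).
$$
Here $U\ge0$, and $U\to\infty$ as $g\to0$ or $g+f_{\rm Na}\to0$. Also $S(w_-)=F(w_-)>B$. On the edge $v=\hat v(w)$ we have $\Psi=F(w)$ for $w\le w_0$. For $w>w_0$ we have $\Psi\ge F(w_0)>B$ on that edge, because $P_w>0$.

Given a small $\zeta>0$, assumption (A2) therefore provides $\nu>0$ such that $\{\Psi\le B+\nu\}$ is compact and meets the edge only where $|w-w_*|<\zeta$. Put $r=\delta^{1/4}$ and
$$
\Omega=\{\Psi<B+\nu,\ v<\hat v(w)-r\},
$$
$$
\mathcal G=\{|w-w_*|\le\zeta,\ -r\le v-v_T(w)\le-r/2\}.
$$
Fix a small neighborhood $\mathcal O$ of the rest state on which $\Psi<B$ and $v<v_-$.

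**Lemma 3.** *Outside a negligible event, a path started in $\mathcal O$ first leaves $\Omega$ at a point of $\mathcal G$.*

*Proof.* Let $\tau$ be the exit time, let $x=v-v_L(w)$, and fix a small $\kappa>0$. We first show that
$$
\mathbb E\tau\le e^{(B+C\kappa)/\epsilon},\tag{S2}
$$
with $C$ independent of $\kappa$. Choose $\eta_1\ll\kappa$, and then $R$ large.

On the box $w_*<w<w_0+\eta_1$, $|x|<\eta_1$, take
$$
\psi=S(w)-\kappa w-Rx^2 .
$$
Since $S'-\kappa\le\min(0,S')-\kappa/2$, we have $h\ge c-C|x|$. Convexity gives $H_{\rm Na}\ge f\psi_v\ge cx^2$. Hence $H\ge c\delta/2$. On every side except $w=w_*$, the value of $\psi$ is below its value at rest by a fixed amount.

Start sufficiently near rest, and stop the martingale of Lemma 1 on leaving the box or at time $C_1/\delta$. For large $C_1$, the time limit and the other three sides contribute $o(1)$ to its mean. The path therefore reaches the side $w=w_*$ by time $C_1/\delta$ with probability at least $e^{-(S(w_*)+2\kappa)/\epsilon}$.

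Next use the box $v_L(w_*)-2\eta_1<v<v_T(w_*)+2\eta_1$, $|w-w_*|<\eta_2$, where $\eta_2\ll\eta_1$. With $R'$ large, take
$$
\psi=U(v,w_*)+\kappa v-R'(w-w_*)^2 .
$$
Now $\psi_v\ge\max(0,P)+\kappa/2$, so $H\ge c$. On every side except the right one, $\psi$ is below its initial value by a fixed amount. The same argument shows that the right side, which lies outside $\Omega$, is reached in bounded time with probability at least $e^{-(U(v_T(w_*),w_*)+C\kappa)/\epsilon}$.

By Lemma 2, from any point of $\Omega$ the path comes close enough to rest to begin these two stages within time $C/\delta$, except on a negligible event. Repeated trials prove (S2).

Now take $\psi=(1-\kappa)\Psi$ on $\Omega$. Strict convexity gives $H_{\rm Na}\le-cP^2$. Away from the left branch, $|P|\ge cr$, and so $H\le-cr^2+C\delta\le-\delta$. Near the left branch but away from rest, $h\le-c$, because $h(v_L(w),w,(1-\kappa)S'(w))<0$ for $w\ne w_0$. Thus $H\le-c\delta$ on $\Omega\cap\{\Psi\ge\kappa\}$.

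By (S1), $\mathcal L\phi\le C\epsilon^{-1}e^{\kappa/\epsilon}$ throughout $\Omega$. Dynkin's formula yields
$$
e^{(1-\kappa)(B+\nu)/\epsilon}\Pr[\Psi\ge B+\nu\text{ at time }\tau]\le Ce^{B/\epsilon}+C\epsilon^{-1}e^{\kappa/\epsilon}\,\mathbb E\tau .
$$
For $\kappa\ll\nu$, this probability is negligible by (S2). Every other exit has $v=\hat v(w)-r+O(\epsilon)$ and lies in $\mathcal G$. ∎

## Supplementary: passage along the canard

Fix $w_-<\underline w<w_*$ and $\Gamma(\theta)<\overline w<w_+$. Fenichel's theorem [17] states that a compact normally hyperbolic branch of equilibria perturbs to a locally invariant graph, $O(\delta)$-close in $C^2$. It gives an orbit $v=\gamma(w)$ of (1) over a fixed neighborhood of $[\underline w,\overline w]$, with $\gamma-v_T=O(\delta)$ in $C^2$. Set
$$
y=v-\gamma(w),\qquad k(w)=\frac{\mu(w)}{2D(v_T(w))},\qquad \bar k=\max_{[\underline w,\overline w]}k .
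$$

**Lemma 4.** *Fix $T>0$. Suppose that $\rho\to0$, $\rho^2/\epsilon\to\infty$ and $y(0)/\rho\to\xi_0$, and that $w(0)$ converges in $[\underline w,\overline w]$. Evaluate $\mu$ and $k$ at that limit. Then $y(T)/\rho$ obeys a large deviation principle with speed $\rho^2/\epsilon$ and rate*
$$
\frac{k\,(\xi-e^{\mu T}\xi_0)^2}{e^{2\mu T}-1}.\tag{S3}
$$
*Moreover, $\sup_{t\le T}|w(t)-w(0)|\le C\delta+\rho$, except with probability superexponentially small at this speed.*

*Proof.* The number of K$^+$ jumps is dominated by a Poisson variable with mean $O(\delta M)$. The bound on $w$ therefore fails with probability at most $e^{-M\rho}$, and $M\rho\gg\rho^2/\epsilon$.

Let $R=(\rho+\delta)^{-1/4}$. Let $\tau$ be the first time that $|y|>R\rho$ or the bound on $w$ fails. For real $b$, apply Lemma 1 to $\psi=p(t)y$, where $p(t)=b\rho e^{\mu_0(T-t)}$ and $\mu_0=\mu(w(0))$. Invariance of $\gamma$ gives
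$$
f-\delta\gamma'G=y\,\big[\mu_0+O(|y|+|w-w(0)|+\delta)\big].
$$
Consequently $\psi_t+H=Dp^2+o(\rho^2)$ before $\tau$, with $D$ evaluated at the limiting point. Doob's inequality with $b=\pm1$ shows that $\Pr[\tau\le T]$ is superexponentially small.

Let $Y=e^{\mu_0(T-\tau\wedge T)}y(\tau\wedge T)$. The martingale identity gives
$$
\frac\epsilon{\rho^2}\log\mathbb E\,e^{b\rho Y/\epsilon}\to b\,e^{\mu T}\xi_0+b^2D\,\frac{e^{2\mu T}-1}{2\mu}.
$$
The upper bound is immediate. For the lower bound, the event $\tau\le T$ contributes $o(1)$ to the mean of the martingale, by Cauchy–Schwarz and the upper bound at $2b$.

The limit is finite and differentiable for all $b$. By the Gärtner–Ellis theorem [18, Theorem 2.3.6], $Y/\rho$ obeys a large deviation principle whose rate is the Legendre transform (S3). Finally, $Y=y(T)$ when $\tau>T$. ∎

Since Lemma 4 holds along arbitrary sequences, its bounds are uniform for $w(0)\in[\underline w,\overline w]$ and bounded $y(0)/\rho$, once $\rho+\delta+\epsilon/\rho^2$ is small.

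Start the process in $\mathcal G$ and observe it at integer times. Write $y_j=y(j)$, $\mu_j=\mu(w(j))$ and $k_j=k(w(j))$. The *passage* ends at the first $j$ with $|y_j|\ge r_0$ or $w(j)\notin(\underline w,\overline w)$, where $r_0\le\zeta$ is a small constant.

The passage ends *on the left* if $y_j\le-r_0$ and *on the right* if $y_j\ge r_0$. If it ends on the right with $w(j)\in(\underline w,\overline w)$, put $Z=\Lambda(w(j))$. Otherwise put $Z=\infty$. Let $\mathcal R$ be the event that it does not end on the left.

We use a parameter $u$ and an inner scale $\ell$, chosen in one of two ways:
$$
\text{(I)}\quad 0<u<s,\quad \ell=e^{-u/2\delta};\qquad\qquad
\text{(II)}\quad u=s,\quad \ell^2=\epsilon\sqrt{\log(1/\delta)} .
$$
In both cases $2\delta\log(1/\ell)\to u$, $\ell^2/\epsilon\to\infty$ and $\ell\ll r$.

**Lemma 5.** *Let $\eta>0$ satisfy $u+\eta<\Lambda(\overline w)$, and put $\Pi=\Pr[Z\le u+\eta]$. Take $\zeta$, and then $r_0$, sufficiently small. Uniformly over initial states in $\mathcal G$,*
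$$
\Pi\ge e^{-Cr^2/\epsilon},\qquad \Pr[\mathcal R]\le e^{C\ell^2/\epsilon}\,\Pi,\tag{S4}
$$
$$
\Pr[Z<u-\eta]\le e^{-c\ell^2/\epsilon}\,\Pi\quad\text{in case (I)},\tag{S5}
$$
$$
\Pr[\mathcal R,\ Z>u+\eta]\le e^{-c\ell^2/\epsilon}\,\Pi\quad\text{in case (II)}.\tag{S6}
$$

*Proof.* Take $\zeta<\frac12\min\mu$. Call step $j$

- *expanding* if $y_{j+1}/y_j\in[e^{\mu_j-\zeta},e^{\mu_j+\zeta}]$;
- *contracting* if $y_{j+1}/y_j\in[e^{-\mu_j-\zeta},e^{-\mu_j+\zeta}]$.

The path *escapes from time $j$* if all remaining steps of the passage are expanding. Write $\Pr_j$ for probability conditional on the history up to time $j$.

*Step 1: escape.* By Lemma 4, there is $c_0=c_0(\zeta)>0$ with the following property for small $r_0$. A step with $\ell\le|y_j|<r_0$ fails to expand with probability at most $e^{-c_0y_j^2/\epsilon}$. Expanding steps increase $|y|$ geometrically. Summing over the first failure gives
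$$
\Pr\nolimits_j[\text{no escape from }j]\le2e^{-c_0y_j^2/\epsilon}\qquad(|y_j|\ge\ell).\tag{S7}
$$

*Step 2: crossing and anomalous steps.* Suppose that the passage is running at time $j$ and $|y_j|\le2r$. Put $\rho=\max(|y_j|,\ell)$. The function
$$
Q(\xi)=\frac{k(\xi+e^\mu)^2}{e^{2\mu}-1}+k\min(\xi,0)^2
$$
is strictly convex and has minimum $k$ at $\xi=-e^{-\mu}$. Choose $c_1\in(0,1)$, uniformly in $w$, so that $Q\ge k+4c_1$ unless $-\xi\in[e^{-\mu-\zeta},e^{-\mu+\zeta}]$.

Next choose $R\ge1$ so that $c_0R^2\ge\bar k+5$. Take it also large enough that (S3), with $T=1$ and $\xi_0=-1$, exceeds $\bar k+5$ for $|\xi|\ge R$.

For a sufficiently large integer $T$,
$$
\Pr\nolimits_j[\,y_{j+T}\ge\rho\text{ and the path escapes from }j+T\,]\ge e^{-(k_j+c_1)\rho^2/\epsilon}.\tag{S8}
$$
Indeed, the rate of the first event is at most $k(1+e^{\mu T})^2/(e^{2\mu T}-1)$, which tends to $k$. The escape is then controlled by (S7).

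If $y_j=-\rho<-\ell$, say that the path *turns back at $j$* when $y_{j+1+T}\le-R\rho$ and it escapes from $j+1+T$. Let $E_j$ be the event that step $j$ is not contracting and the path does not turn back at $j$. For large $T$,
$$
\Pr\nolimits_j[E_j]\le e^{-(k_j+2c_1)\rho^2/\epsilon}.\tag{S9}
$$
To see this, let $\xi=y_{j+1}/\rho$. The choice of $R$ disposes of the event $|\xi|\ge R$, and of failure to escape from $y\le-R\rho$. Partition $[-R,R]$ into short intervals and apply Lemma 4 twice. The joint rate for the value $\xi$ and the event $y_{j+1+T}>-R\rho$ is at least
$$
\frac{k(\xi+e^\mu)^2}{e^{2\mu}-1}+\frac{k\min(R+e^{\mu T}\xi,\,0)^2}{e^{2\mu T}-1}.
$$
As $T\to\infty$, this converges uniformly to $Q(\xi)$. This proves (S9). Fix $T$ accordingly.

*Step 3: the clock.* Apply (b), and apply (a) on blocks of length $T+1$. Outside a negligible event $\mathcal N$, the following statements hold.

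- Throughout the passage $|y|=O(r_0)$.
- If $|y_j|\le2r$, then $|y|<r_0$ for the next $T+1$ steps.
- The variable $w$ stays within $O(r_0)$ of the solution of $\dot w=\delta G(v_T(w),w)$.

The passage then lasts $O(1/\delta)$ steps and does not end at $\underline w$. Moreover,
$$
\Lambda(w(j))=\delta\sum_{i<j}\mu_i+O(\zeta).\tag{S10}
$$
The constants in these $O(\cdot)$ terms do not depend on $\zeta$ or $r_0$.

Let $A_j$ be the event that the passage is running at time $j$, all earlier steps were contracting, and $|y_i|>\ell$ for $i<j$. On $A_j$ we have $-2r\le y_j\le-c\ell$. On $A_j\setminus\mathcal N$, (S10) gives
$$
\Lambda(w(j))=\delta\log(1/|y_j|)+O(\zeta)\le u/2+O(\zeta).\tag{S11}
$$
Similarly, an escape from $|y|\ge\ell$ adds at most $u/2+O(\zeta)$ to $\Lambda$. For small $\zeta$ we obtain the following rule.

$(*)$ Suppose $A_j$ occurs and the path escapes from a time $j'=j+o(1/\delta)$ with $|y_{j'}|\ge\ell$. Outside $\mathcal N$, the passage ends on the side of $y_{j'}$, with $\Lambda(w)\le u+\eta$.

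*Step 4: descent to the inner scale.* Let $\mathcal S=\{Z\le u+\eta\}\cup\mathcal N$. By (S8) and $(*)$,
$$
\Pr\nolimits_j[\mathcal S]\ge e^{-(k_j+c_1)\max(|y_j|,\ell)^2/\epsilon}\quad\text{on }A_j.\tag{S12}
$$
Take $j=0$. Since $r\to0$, this proves the first part of (S4) and shows that $\Pr[\mathcal S]\le2\Pi$. It also shows that every negligible probability is $o(e^{-C\ell^2/\epsilon}\Pi)$ for any fixed $C$.

Write $A_j'=A_j\cap\{|y_j|>\ell\}$. Comparing (S9) with (S12),
$$
\sum_j\Pr[A'_j\cap E_j]\le\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_j\mathbf 1_{A_j'}\,e^{-c_1y_j^2/\epsilon}\Big]\le4e^{-c_1\ell^2/\epsilon}\,\Pi.\tag{S13}
$$
The last inequality holds because, on each path, the values $|y_j|$ in the sum decrease geometrically and exceed $\ell$.

Outside $\mathcal N$ and the events in (S13), there are two possibilities. Either the path turns back, in which case it ends on the left by $(*)$, or it contracts until a first time $j_*$ with $|y_{j_*}|\le\ell$. Let $A$ be the event that it contracts until such a time. By (S12),
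$$
\Pr[A]\le2e^{(\bar k+1)\ell^2/\epsilon}\,\Pi.\tag{S14}
$$
Together with (S13), this proves the second part of (S4).

*Step 5: departure from the inner scale.* On $A$, let $j'$ be the first time after $j_*$ at which $|y|\ge R\ell$ or the passage ends. By (S14), in proving (S5) and (S6) we may discard any event whose probability, conditional on the history at $j_*$, is at most $e^{-(\bar k+2)\ell^2/\epsilon}$. By (S7), failure to escape from $j'$ is such an event.

In case (I), $\ell^2/\epsilon\ge e^{c/\delta}$. For large $R'$, Lemma 4 bounds the probability of a step from $|y|\le R\ell$ to $|y|>R'\ell$ by $e^{-(\bar k+3)\ell^2/\epsilon}$. We may therefore discard all such steps during the first $C/\delta$ time units. On the remaining paths outside $\mathcal N$, (S10) and (S11) give
$$
Z\ge u/2+\delta\log\frac{r_0}{R'\ell}-O(\zeta)\ge u-\eta .
$$
This proves (S5).

In case (II), Lemma 4 shows that each step from $|y|\le R\ell$ reaches $|y|\ge R\ell$ with probability at least $e^{-C\ell^2/\epsilon}\ge\delta^{1/4}$. The event $j'-j_*>2\delta^{-1/2}$ thus has conditional probability at most $\exp(-\delta^{-1/4})$, and it may be discarded. By $(*)$, the remaining paths outside $\mathcal N$ either end on the left or have $Z\le u+\eta$. This proves (S6). ∎

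## Supplementary: proof of the theorem

Divide the trajectory into cycles. A cycle starts in $\mathcal O$ and ends at the first return to $\mathcal O$ after leaving $\Omega$. Say that it *fires* if it reaches $\theta$, and let $V$ be the height of its first spike. This height is determined within the cycle, because $v<v_-$ on $\mathcal O$.

By the strong Markov property, it suffices to bound
$$
\frac{\Pr[\text{fires},\ V\ge\theta']}{\Pr[\text{fires}]}\tag{S15}
$$
for one cycle, uniformly over its initial state. Summing over the index of the first firing cycle transfers such bounds to the first SAP.

Fix $\eta>0$ and take $\zeta,r_0$ small. We work outside negligible events. By Lemma 3, the cycle leaves $\Omega$ through $\mathcal G$. The voltage stays below $\theta$ in $\Omega$ and during the ensuing passage. Now apply Lemma 2 at the end of the passage, recalling that $v_R(\overline w)<\theta$. For each $\vartheta\in\{\theta,\theta'\}$ we obtain:

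- if $Z\le J(\vartheta)-\eta$, then the cycle fires and $V\ge\vartheta$;
- if the cycle reaches $\vartheta$, then $\mathcal R$ occurs and $Z\le J(\vartheta)+\eta$.

The inequalities of Lemma 5 remain valid after averaging over the entry point in $\mathcal G$. We again write $\Pi$ for the average. As in Step 4, all negligible probabilities can be absorbed.

*Part (i).* Use case (II), with $s+2\eta<J(\theta')$. Then $\Pr[\text{fires}]\ge\Pi/2$. By (S6), $\Pr[\text{fires},\,V<\theta']=o(\Pi)$. Hence (S15) tends to one.

*Part (ii), upper bound.* Use case (I), with
$$
J(\theta')+2\eta<u<\min\{s,\ J(\theta)-2\eta\}.
$$
Again $\Pr[\text{fires}]\ge\Pi/2$. By (S5), the numerator of (S15) is at most $2e^{-c\ell^2/\epsilon}\Pi$. Since $\ell^2/\epsilon=\lambda Me^{-u/\delta}\to\infty$, the ratio is at most $\exp(-cMe^{-u/\delta})$.

*Part (ii), lower bound.* Use case (I), with $0<u<J(\theta')-2\eta$. The numerator of (S15) is at least $\Pi/2$. By (S4), the denominator is at most $2e^{C\ell^2/\epsilon}\Pi$. The ratio is therefore at least $\exp(-CMe^{-u/\delta})$.

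In both bounds $u$ can be taken arbitrarily close to $J(\theta')$ by choosing $\eta$ small. This proves (4). ∎
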